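# Identifiability and Approximation Power of Graph Convolutional Networks on Large Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Graph Convolutional Networks (GCNs) can learn from a large random geometric graph when the latent positions and the kernel are both unknown and the nodes carry no identifiers. Our setting covers ε-graphs and general radial kernels of finite range, without smoothness. The latent density lives on an arbitrary bounded connected domain, and need only be maximal on one ball of radius larger than four times the range. We first show that the limiting outputs of GCNs always determine the latent dimension and the kernel. In dimension at most five, they determine the whole model up to similarity, and equivariant GCNs approximate every function that respects its symmetries. In arbitrary dimension, we describe exactly which models are confused and which functions are computable, through an algebra of polynomials that does not depend on the kernel. The bound five is optimal.

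## 1 Introduction

Graph Convolutional Networks (GCNs [4, 5]) alternate local averages on a graph with pointwise non-linearities. Keriven, Bietti and Vaiter [1] showed that, on large latent space random graphs, they converge to continuous networks (c-GCNs) that are stable to deformations of the kernel, the node distribution and the signal. One of their motivations is shape analysis, which they illustrate with ε-graphs and a constant input.

Stability is only useful if the representation also keeps information. In [1], discrimination is left open, and the description of the functions computable by a c-GCN is singled out as a central problem. There are reasons for pessimism. GCNs are no stronger than the Weisfeiler–Leman test [6], and in the limit they only see densities of trees [8, 9]. They cannot count triangles, and without node features they confuse all models of constant degree. Later work therefore turned to node identifiers and positional encodings [2, 3].

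We show that, on solid shapes of small dimension, these additions are not needed. A plain GCN loses no information about the model, even when the kernel is unknown.

**Outline and contributions.** Section 2 defines the models. Section 3 states the main result: in dimension at most five, c-GCNs identify the kernel, the distribution and the signal up to similarity, and they approximate all symmetric functions of the latent position. This is a converse to the stability theorems of [1], and it yields estimators from a single graph of diverging average degree. Section 4 answers both questions in every dimension and shows that five cannot be replaced by six. The proofs are in the appendix.

**Related work on approximation power.** Discrimination of graphons by GCNs is studied in [7]. Message passing separates graphons exactly up to fractional isomorphism [8, 9], and the computable functions are described in [3] as the closure of the input under the network operations. Neither description says what these objects are for a geometric model. For radial kernels, universality is proved in [2] for networks with node identifiers, on an interval or a sphere, and extended to random edges in [3] through positional encodings. In the invariant case, these results concern a fixed injective kernel and symmetric distributions on an interval. Completeness of message passing on finite point clouds is studied in [11, 12, 13], but there the network is given distances or coordinates.

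**Related work on latent geometry.** Known ways of detecting or recovering latent geometry use triangles [14], graph distances [15] or marked nodes [10], none of which is available to a c-GCN. Several of our tools are borrowed. Laplacian algebras are due to Mendes and Radeschi [16], and averaging operators that preserve polynomials appear in [17]. We use a finite-difference form of the iterated gradients of Bakry and Émery [18], and a uniqueness property of radial convolutions that goes back to John [19] and Volchkov [20]. Our last step is close to the study of low-dimensional metric foliations [21], and our counterexample comes from a classical isoparametric family of Cartan [22]. To our knowledge, the passage from one rough kernel to a Laplacian algebra, which is the core of the paper, is new.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $B(x,r)$ for open balls, $B_r=B(0,r)$, and $\Delta$ for the Laplacian of $\mathbb R^d$. The push-forward of $P$ by $\phi$ is $\phi_\sharp P$. Identities between measurable functions hold almost everywhere. A prime always refers to a second model.

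**Graph Convolutional Networks.** For an adjacency matrix $A$, let $L=\mathrm{diag}(A1_n)^{-1/2}A\,\mathrm{diag}(A1_n)^{-1/2}$, with zero rows at isolated nodes. Starting from a signal $Z^{(0)}=Z$, a GCN computes
$$Z^{(\ell+1)}=\mathrm{ReLU}\Big(\sum_k L^kZ^{(\ell)}\Theta_k^{(\ell)}+1_n(b^{(\ell)})^\top\Big),$$
where the sum is finite. Its equivariant output $\Phi_A(Z)$ is an affine map applied to each row of the last layer. Its invariant output $\bar\Phi_A(Z)$ is the average of $\Phi_A(Z)$ over the nodes. Depth and width are arbitrary, and filters of order one suffice for all our results.

**Random graphs.** As in [1], a model $\Gamma=(P,W,f)$ generates
$$x_i\overset{iid}\sim P,\qquad z_i=f(x_i),\qquad a_{ij}\sim\mathrm{Ber}(\alpha_nW(x_i,x_j)).$$
The signal $f=(f_1,\dots,f_{d_z})$ is bounded and measurable, and may be constant. We set $f_0=1$. A model on $\mathbb R^d$ is *admissible* if the following hold.

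- **(A1)** $W(x,y)=w(x-y)$, where $w:\mathbb R^d\to[0,1]$ is measurable and radial. For some $\varepsilon>0$, it is positive when $|h|<\varepsilon$ and zero when $|h|>\varepsilon$.
- **(A2)** $P$ has a density proportional to a measurable function $\rho:\mathbb R^d\to[0,1]$. The set $\Omega=\{\rho>0\}$ is bounded, open and connected, and $\rho=1$ on some ball of radius larger than $4\varepsilon$.

The main example is the ε-graph on the uniform distribution of a bounded domain that contains such a ball. The boundary may be irregular, and the domain may have holes or arbitrarily thin parts. We call $\{\rho=1\}$ the *plateau*.

**Continuous GCNs.** The degree $d_{W,P}=\int W(\cdot,y)\,dP(y)$ is continuous and positive on $\bar\Omega$. Replacing $Z$ by $f$, and $L$ by
$$\mathcal Lu=\int\frac{W(\cdot,y)}{\sqrt{d_{W,P}(\cdot)\,d_{W,P}(y)}}\,u(y)\,dP(y),$$
defines the c-GCN $\Phi_\Gamma$, a bounded function on $\Omega$. We set $\bar\Phi_\Gamma=\int\Phi_\Gamma\,dP$.

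Two models on $\mathbb R^d$ and $\mathbb R^{d'}$ are *indistinguishable* if $\bar\Phi_\Gamma=\bar\Phi_{\Gamma'}$ for every GCN. They are *similar* if $d=d'$ and there are a similarity $\phi$ of $\mathbb R^d$ and $\lambda>0$ with
$$P'=\phi_\sharp P,\qquad f'\circ\phi=f,\qquad W'(\phi(x),\phi(y))=\lambda W(x,y).$$
Similar models generate the same graphs once $\lambda$ is absorbed into $\alpha_n$, and they are indistinguishable. Finally, $\mathrm{Sym}(\Gamma)$ is the compact group of isometries that preserve $P$ and $f$.

## 3 Identifiability and approximation power of GCNs

**Theorem 1 (Identifiability and universality).** *Let $\Gamma$ be an admissible model on $\mathbb R^d$. Assume that $d\le5$, or that the covariance of $P$ has $d$ distinct eigenvalues.*

*(i) An admissible model $\Gamma'$, of any dimension and with any kernel, is indistinguishable from $\Gamma$ if and only if it is similar to $\Gamma$.*

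*(ii) The closure in $L^2(P)$ of the scalar outputs $\Phi_\Gamma$ is the space of all $\mathrm{Sym}(\Gamma)$-invariant functions.*

**Discussion.** If the shape has no symmetry, a GCN with constant input approximates every function of the latent position, including the coordinates.

In [1], the Wasserstein distance between $(\Phi_\Gamma)_\sharp P$ and $(\Phi_{\Gamma'})_\sharp P'$ is bounded by the size of the deformation relating the two models. This distance dominates $|\bar\Phi_\Gamma-\bar\Phi_{\Gamma'}|$. Under the hypotheses of Theorem 1, it therefore vanishes for all networks only when the models are similar.

Fractionally isomorphic graphons have isomorphic quotients by invariant σ-fields [8], hence the same outputs for $f=1$. Thus, for admissible models in dimension at most five, the densities of trees determine the graphon.

**Finite graphs.** Fix $d\le5$ and $f=1$. Let $\mathcal K$ be a set of admissible models that is compact for the distance $\|P-P'\|_{TV}+\|w-w'\|_{L^1}$. Assume that its densities are uniformly bounded above and its degrees uniformly bounded below.

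**Corollary 1 (Estimation from one graph).** *Let $\Psi:\mathcal K\to\mathbb R$ be continuous and take equal values on similar models. For every $\eta>0$, there are a GCN, a ReLU perceptron $g$ and a constant $C$ such that, for all $\Gamma\in\mathcal K$ and $n\alpha_n\geq1$,*
$$\mathbb E\,\big|g(\bar\Phi_A(1_n))-\Psi(\Gamma)\big|\le\eta+C(n\alpha_n)^{-1/2}.$$

**On the hypotheses.** None of the conditions in (A2) can simply be dropped.

- Components that are far apart can be moved independently.
- All domains of diameter less than $\varepsilon$ have the same ε-graph, so the constant $4$ cannot be lowered below $1/2$.
- On the line, $x\mapsto x+c\sin(2\pi x/\varepsilon)$ preserves the ε-graph for small $c$. It sends a uniform distribution to one that has no plateau.

On the other hand, a bounded density on a bounded domain becomes admissible when it is raised to its supremum on one ball of radius $5\varepsilon$. This changes it by $O(\varepsilon^d)$ in total variation.

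## 4 GCNs in arbitrary latent dimension

Following [16], a *Laplacian algebra* is a unital subalgebra $\mathcal A\subset\mathbb R[x_1,\dots,x_d]$ that is stable under $\Delta$ and contains $|x-m|^2$ for some centre $m$. A *Laplacian isomorphism* is an algebra isomorphism between two such algebras that commutes with $\Delta$. Consider the polynomials
$$M_{j,\alpha}(x)=\int|x-y|^{2j}f_\alpha(y)\,dP(y),\qquad j\ge0,\quad0\le\alpha\le d_z.$$
Let $\mathcal A_\Gamma$ be the smallest $\Delta$-stable algebra containing them. It contains $M_{1,0}$, so it is a Laplacian algebra centred at the mean of $P$. It does not depend on $W$.

**Theorem 2 (Arbitrary dimension).** *Let $\Gamma,\Gamma'$ be admissible models on $\mathbb R^d,\mathbb R^{d'}$.*

*(i) They are indistinguishable if and only if $d=d'$ and, after a dilation of $\Gamma'$, the kernels are proportional and a Laplacian isomorphism $\mathcal A_\Gamma\to\mathcal A_{\Gamma'}$ sends each $M_{j,\alpha}$ to $M'_{j,\alpha}$.*

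*(ii) The scalar outputs $\Phi_\Gamma$ and the algebra $\mathcal A_\Gamma$ have the same closure in $L^2(P)$.*

In particular, the dimension and the kernel are always identified, and all admissible kernels have the same approximation power.

**Idea of the proof.** Let $E$ be the conditional expectation given all c-GCN outputs. Inside the plateau, $E$ commutes with convolution by $w$. A sum-of-squares identity for third differences then forces $E|x|^2$ to be a squared distance, which reveals the dimension. Commutators of this function with the convolution produce the wave propagator, which reveals the kernel and shows that $E$ commutes with $\Delta$. Consequently $E$ preserves polynomials on part of the plateau. Unique continuation carries this structure to the whole domain. In dimension at most five, every Laplacian isomorphism comes from an isometry, and Theorem 1 follows.

This last fact fails in dimension six.

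**Proposition 1 (Optimality of five).** *In the space $\mathbb R^6$ of $2\times3$ matrices, let*
$$\Omega=\{\|X\|_{\mathrm{op}}<1\},\qquad\Omega'=\{\|X\|_{\mathrm{nuclear}}<\sqrt2\}.$$
*For $f=1$ and any kernel satisfying (A1) with $\varepsilon<1/4$, the uniform models on $\Omega$ and $\Omega'$ are indistinguishable but not similar. The same holds for their products with $(-1,1)^{d-6}$. The conclusion of Theorem 1(ii) fails for the uniform model on $\Omega\cap\Omega'$.*

## 5 Conclusion and outlooks

On admissible random geometric graphs, GCNs identify the dimension and the kernel, and compute exactly the closure of an explicit algebra of polynomials. Up to dimension five, their only limitation is symmetry.

Our results give no bound on the size of the network in terms of the accuracy, and such bounds are a natural next step. We do not know whether the plateau is necessary when $d\ge2$. Distributions on curved surfaces, such as those in the experiments of [1], are not covered. Any result for them must allow exceptions, since spheres have constant degree.

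# Supplementary material

Appendix A turns indistinguishability into an operator identity. Appendix B recovers the dimension and the kernel. Appendix C proves Theorem 2, Appendix D proves Theorem 1 and Proposition 1, and Appendix E proves Corollary 1. Appendix F contains two technical lemmas that do not depend on Appendices B–E, and Appendix G recalls third-party results.

## A Notations and reduction

Dilating a model, or multiplying its kernel by a constant, does not change $\bar\Phi_\Gamma$. We therefore normalize each model so that
$$\int w(h)\,dh=1,\qquad\int hh^\top w(h)\,dh=I.$$
The ranges $\varepsilon,\varepsilon'$ may still differ. Functions on $\Omega$ are extended by zero unless another formula defines them. The operator $Tu=w*(\rho u)$ is self-adjoint on $L^2(P)$, and $\|T1\|_\infty=1$.

Let $\Lambda=\sqrt{-\Delta}$ on $L^2(\mathbb R^d)$. By finite speed of propagation, $\cos(t\Lambda)$ enlarges supports by at most $|t|$. Let $\nu$ be the marginal of $w$ on one coordinate. It is even, positive on $(-\varepsilon,\varepsilon)$, and supported in $[-\varepsilon,\varepsilon]$. Since $\hat w(\xi)=\hat\nu(|\xi|)$,
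$$w*u=\int\nu(t)\cos(t\Lambda)u\,dt.\tag{1}$$
The same formula holds for any integrable radial function and its marginal.

For smooth functions, let $\gamma_j(u,v)=\langle\nabla^ju,\nabla^jv\rangle$. Then $\gamma_0(u,v)=uv$ and
$$2\gamma_{j+1}(u,v)=\Delta\gamma_j(u,v)-\gamma_j(\Delta u,v)-\gamma_j(u,\Delta v).\tag{2}$$
Hence Laplacian algebras are stable under each $\gamma_j$, and Laplacian isomorphisms respect these operations.

**Lemma 1.** *Let $\mathcal S$ be the closure of the scalar outputs in $L^2(P)$. It is stable under $T$, and the orthogonal projection $E$ onto $\mathcal S$ is a conditional expectation. If $\Gamma,\Gamma'$ are indistinguishable, there is a unitary $J:\mathcal S\to\mathcal S'$ that commutes with pointwise Borel operations and sends $f_\alpha$ to $f'_\alpha$. The positivity-preserving operator $S=JE$ satisfies, for bounded $a\in\mathcal S$,*
$$ST=T'S,\qquad S(au)=Ja\cdot Su,\qquad\int Su\,dP'=\int u\,dP.\tag{3}$$

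*Proof.* Networks can be run in parallel, and $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. So the outputs form a vector space that contains the $f_\alpha$ and is stable under ReLU and $\mathcal L$. By universal approximation, every continuous function of finitely many outputs is a uniform limit of outputs, on both models at once. Thus $\mathcal S$ is the $L^2$ space of the σ-field generated by the outputs.

If the models are indistinguishable, it also follows that finite families of outputs have the same joint law in both. Therefore $\Phi_\Gamma\mapsto\Phi_{\Gamma'}$ extends to a unitary $J$ that commutes with pointwise operations, and $J\mathcal L=\mathcal L'J$ on $\mathcal S$.

Writing $v=u/\sqrt{d_{W,P}}$, we have
$$2\langle u-\mathcal Lu,u\rangle=\iint W(x,y)(v(x)-v(y))^2\,dP(x)\,dP(y).$$
Since $\Omega$ is connected, $\ker(I-\mathcal L)$ is spanned by the unit vector $\varphi\propto\sqrt{d_{W,P}}$. The projection onto this line is a function of $\mathcal L$. Applying it to $1$ gives $\varphi\in\mathcal S$ and $J\varphi=\varphi'$. Finally, $Tu=\|\varphi\|_\infty^{-2}\varphi\,\mathcal L(\varphi u)$ on $\Omega$. Hence $T$ preserves $\mathcal S$, commutes with $E$ by self-adjointness, and is intertwined by $J$. ∎

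From here until Lemma 5, the two models are indistinguishable. Every statement about $S$ also applies to $E$, by taking $\Gamma'=\Gamma$, and holds with the models exchanged.

Let $r(x)$ be the distance from $x$ to the essential support of $1-\rho$, and define the open sets
$$U_j=\{r>j\varepsilon\},\qquad V_i=U_4+B_{i\varepsilon}\qquad(1\le i,j\le4).$$
They are non-empty by (A2). We have $\rho=1$ on $V_4$, and $V_4\subset U_3+B_{3\varepsilon}$. By (A1),
$$\{T^j1=1\}=\{r\ge j\varepsilon\},\qquad\{T^i1_{U_4}>0\}=V_i.$$
Positive level sets of a distance function are Lebesgue null. Thus $1_{U_j}$ and $1_{V_i}$ belong to $\mathcal S$, and $J$ sends them to $1_{U'_j}$ and $1_{V'_i}$. By (3), the values of $Su$ on $U_j'$ depend only on those of $u$ on $U_j$, and $S$ maps $L^2(V_i)$ into $L^2(V_i')$.

## B Recovering the dimension and the kernel

**Lemma 2 (A squared distance is computable).** *We have $d=d'$. The functions $q=E|x|^2$ and $q'=Jq$ are of the form $|x-m|^2+c$ on each connected component of $V_4$ and $V'_4$, respectively.*

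*Proof.* Let $\delta_hu=u(\cdot+h)-u$ and $Du=w*u-u$. Since $D^j=(T-I)^j$ on $U_j$, (3) gives
$$SD^ju=(D')^jSu\quad\text{on }U_j'.\tag{4}$$
For bounded $u,v$, define
$$\beta_j(u,v)=\int(\delta_{h_1}\cdots\delta_{h_j}u)\,(\delta_{h_1}\cdots\delta_{h_j}v)\prod_{i=1}^jw(h_i)\,dh_i.$$
We have the product rule $D(uv)=uDv+vDu+\beta_1(u,v)$.

Suppose that $Du=Dv=d$ on $U_1$. Then $D$ annihilates the $j$-fold differences of $u$ and $v$ on $U_{j+1}$, for $j\ge1$. The product rule gives $D\beta_j(u,v)=\beta_{j+1}(u,v)$ there. Hence
$$D^2(uv)=2d^2+\beta_2(u,v),\qquad D^3(uv)=\beta_3(u,v)\qquad\text{on }U_3.\tag{5}$$
The same holds in the second model, with the same constant $d$.

Take $p=|x|^2$. Then $Dp=d$ on $U_1$, so (4) gives $Dq=d$ on $U_1$ and $D'q'=d$ on $U'_1$. Moreover $(q')^2=S(pq)$ by (3). From (4) and (5),
$$\beta'_j(q',q')=S\beta_j(p,q)\quad\text{on }U_3',\qquad j=2,3.\tag{6}$$

Third differences of $p$ vanish, so $\beta_3'(q',q')=0$ on $U'_3$. This is the integral of a square. For almost every $x\in U'_3$, the quantity $\delta_{h_1}\delta_{h_2}\delta_{h_3}q'(x)$ therefore vanishes for almost all $h_i\in B_{\varepsilon'}$. Differentiate it once in each $h_i$, in the sense of distributions. Only the term $q'(x+h_1+h_2+h_3)$ survives, so $\nabla^3q'=0$ on $U_3'+B_{3\varepsilon'}$.

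Thus $q'$ has a locally constant Hessian $H'$ on this set, and likewise $q$ has a locally constant Hessian $H$. The equations $Dq=d$ and $D'q'=d$ give $\operatorname{tr}H=\operatorname{tr}H'=2d$. By our normalization,
$$\beta_2(p,q)=2\operatorname{tr}H=4d,\qquad\beta'_2(q',q')=|H'|^2.$$
So (6) gives $|H'|^2=4d$. The inequality $(\operatorname{tr}H')^2\le d'|H'|^2$ yields $d\le d'$, and symmetry yields $d=d'$. Then $|H'-2I|^2=4d-8d+4d=0$, and similarly $H=2I$. ∎

**Lemma 3 (Kernel and Laplacian).** *We have $w=w'$, and $\Delta Su=S\Delta u$ for every $u\in C_c^\infty(V_3)$.*

*Proof.* Define
$$C_j=\int t^{2j}\nu(t)\cos(t\Lambda)\,dt.$$
This operator is bounded on $L^2(\mathbb R^d)$ and maps $L^2(V_i)$ into $L^2(V_{i+1})$. Its symbol is $F_j(|\xi|)$, where $F_j$ is even, entire and non-constant, and $\ddot F_j=-F_{j+1}$.

Say that an operator $C$, with counterpart $C'$, is *matched on $V_i$* if $SCu=C'Su$ for all $u\in L^2(V_i)$. All functions below are supported in $V_4$ or $V'_4$. Multiplication by $q$ is matched on $V_4$. We show by induction that every $C_j$ is matched on $V_3$. For $j=0$, this follows from (1) and (3). Assume it for $j$.

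*Commutators.* Multiplication by $|x|^2$ acts as $-\Delta_\xi$ on Fourier transforms. So, for Fourier multipliers $K_1,K_2$ with symbols $k_1,k_2$, the operator $[[|x|^2,K_1],K_2]$ is the multiplier with symbol $-2\nabla k_1\cdot\nabla k_2$. Adding an affine function to $|x|^2$ does not change it. Let $R$ be the multiplier with symbol $-2\dot F_j(|\xi|)^2$. It equals $[[|x|^2,C_j],C_j]$, so it enlarges supports by at most $2\varepsilon$. We obtain
$$[[q,C_j],C_j]=R\ \text{ on }L^2(V_2),\qquad[[q,C_j],R]=4RC_{j+1}\ \text{ on }L^2(V_1).$$
To check this, split a compactly supported input according to the components of $V_4$. Each piece stays in its component throughout the computation, and Lemma 2 applies there. The same identities hold in the second model.

It follows that $R$ is matched on $V_2$ and that $RC_{j+1}$ is matched on $V_1$.

*Cancellation.* For $u\in L^2(V_1)$, we have $C_{j+1}u\in L^2(V_2)$, and therefore
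$$R'SC_{j+1}u=SRC_{j+1}u=R'C'_{j+1}Su.$$
The symbol of $R'$ is non-zero almost everywhere, so $R'$ is injective. Thus $C_{j+1}$ is matched on $V_1$.

*Recovering the domain.* The bounded operator $K=SC_{j+1}-C'_{j+1}S$ on $L^2(V_3)$ satisfies $K(w*u)=w'*Ku$ for $u\in L^2(V_2)$. It suffices to show that $L^2(V_i)+w*L^2(V_i)$ is dense in $L^2(V_{i+1})$ for $i=1,2$. If $v\in L^2(V_{i+1})$ is orthogonal to this space, then $v$ and $w*v$ vanish on $V_i$. This set contains a ball of radius larger than $i\varepsilon$ around each point of $U_4$. Lemma 7 gives $v=0$, and the induction is complete.

*Conclusion.* Integrate $SC_ju=C_j'Su$, using (3) and the fact that $P,P'$ are uniform on $V_4,V_4'$. We get $F_j(0)=F'_j(0)$ for every $j$. So $\nu$ and $\nu'$ have the same moments, whence $\nu=\nu'$ and $w=w'$.

For $u\in L^2(V_3)$, the function $t\mapsto S\cos(t\Lambda)u-\cos(t\Lambda)Su$ is even and continuous on $[-\varepsilon,\varepsilon]$. Its integral against every $t^{2j}\nu(t)$ is zero, so it vanishes. Its second-order difference quotient at $t=0$ gives the last claim. ∎

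## C From the plateau to the whole domain: proof of Theorem 2

Write $V=V_3$. The continuous function $T^31_{U_4}$ is positive exactly on $V$. Its superlevel sets exhaust $V$ by compact sets, which $J$ matches with their counterparts. Hence $S$ extends to locally bounded functions on $V$. Lemma 3, smooth cutoffs and elliptic regularity show that
$$S:C^\infty(V)\to C^\infty(V'),\qquad S\Delta=\Delta S.$$
If $a,u\in C^\infty(V)$ and $Ea=a$, induction on (2) gives $S\gamma_j(a,u)=\gamma_j(Sa,Su)$. In particular,
$$|\nabla^jSu|^2=S\gamma_j(Eu,u).$$
The set $V$ has finitely many components, since each contains a ball of radius $3\varepsilon$. By the last identity, if $u$ is a polynomial of degree at most $k$ on each component, then so are $Su$ and $Eu$.

In particular, for a component $O$ of $V$, the function $S1_O$ is a constant $c\ge0$ on each component $O'$ of $V'$. Call $(O,O')$ *linked* if $c>0$. This relation is symmetric in the two models, because the adjoint of $S$ is $J^{-1}E'$. Linked pairs exist by (3). For such a pair, define a linear map on polynomials by
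$$\sigma p=c^{-1}S(1_Op)\quad\text{on }O'.\tag{7}$$
Consider the functions on $V$ that are fixed by $E$ and polynomial on each component. Let $\mathcal A$ be the set of polynomials obtained by restricting them to $O$, and define $\mathcal A'$ likewise. We use *basic* in the sense of Lemma 8.

**Lemma 4 (Structure on the plateau).** *The map $\sigma$ restricts to a Laplacian isomorphism $\mathcal A\to\mathcal A'$. For every $a\in\mathcal S$, the function $1_Oa$ is basic and $\sigma(1_Oa)=1_{O'}Ja$.*

*Proof.* Both algebras are stable under $\Delta$, and contain a squared distance by Lemma 2. By (3), $\sigma(a|_O)=(Ja)|_{O'}$ for each piecewise polynomial $a$ fixed by $E$. Moreover $\sigma(bp)=\sigma b\cdot\sigma p$ for $b\in\mathcal A$, and $\sigma\Delta=\Delta\sigma$. Exchanging the models gives an inverse to $\sigma|_{\mathcal A}$. This proves the first claim.

Choose the origins as in Lemma 8. On all polynomials, (7) commutes with $\Delta$ and with multiplication by $|x|^2$. As shown at the start of the proof of Lemma 8, it therefore preserves integrals over the balls $B_R$. Thus
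$$\int_{B_R}\sigma p\cdot\sigma b=\int_{B_R}pb\qquad(b\in\mathcal A).$$
Since $\sigma p\in\mathcal A'$, this says that $\sigma p=\sigma E_{\mathcal A}p$. Take $R$ large and use the density of polynomials in $L^2(B_R)$. Then (7) gives $\sigma E_{\mathcal A}u=c^{-1}S(1_Ou)$ on $O'$ for all $u\in L^2(B_R)$.

For $u=1_O$, the right-hand side is $1$, so
$$\mathrm{vol}(O')\le\|E_{\mathcal A}1_O\|^2_{L^2(dx)}\le\mathrm{vol}(O).$$
By symmetry, both inequalities are equalities. Hence $1_O$ is basic and $\sigma1_O=1_{O'}$.

Finally, let $a\in\mathcal S$ and choose polynomials $p_n\to a$ in $L^2(V)$. The restriction $b_n$ of $E(1_Vp_n)$ to $O$ belongs to $\mathcal A$. We have $b_n\to a$ on $O$ and $\sigma b_n\to Ja$ on $O'$, in $L^2$. This gives the second claim. ∎

**Lemma 5 (Propagation).** *For every linked pair and every $\alpha$, the function $\rho f_\alpha$ is basic and $\sigma(\rho f_\alpha)=\rho'f'_\alpha$.*

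*Proof.* We work on the disjoint union of the two copies of $\mathbb R^d$. Call a function $(u,u')$ on it basic if $u$ is basic and $u'=\sigma u$. By Lemma 8, the conditional expectation $\mathbf E$ onto these functions commutes with radial convolutions. Convolutions and distances are taken within each copy, and we drop the primes.

Let $a$ range over the countable family $T^jf_\alpha$, and set
$$u_a=\rho a-\mathbf E(\rho a).$$
Let $\zeta$ be the distance to the union of the supports of the functions $\mathbf E|u_a|$. It is basic, because
$$\{\zeta\ge s\}=\bigcap_a\{1_{B_s}*\mathbf E|u_a|=0\}.$$
Every $u_a$ vanishes on the basic open set $Z=\{\zeta>0\}$. By Lemma 4, $Z$ contains $O$ and $O'$.

Taking $a=1$ shows that $Y=Z\cap\{\rho>0\}$ is basic. Both $\rho$ and $\rho\,Ta$ are basic on $Y$, so $Ta$ is basic on $Y$. Consequently
$$w*u_a=Ta-\mathbf E(Ta)=0\quad\text{on }Y.$$

Let $\eta$ be the distance to the essential support of $1-1_Y$. It is basic for the same reason as $\zeta$. Fix $s>0$. By Lemma 7, $1_{B_{\varepsilon+s}}*|u_a|$ vanishes on the basic open set $\{\zeta>\varepsilon,\ \eta>s\}$. Applying $\mathbf E$, the continuous function $1_{B_{\varepsilon+s}}*\mathbf E|u_a|$ also vanishes there. So $\zeta\ge\varepsilon+s$ on that set. For $x\in\Omega$, this proves
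$$\zeta(x)>\varepsilon\quad\Longrightarrow\quad\zeta(x)\ge\varepsilon+\min\big(\varepsilon,\mathrm{dist}(x,\Omega^c)\big).\tag{8}$$
Hence $\{\zeta>\varepsilon\}\cap\Omega$ is open and closed in $\Omega$. It is non-empty, because $O$ contains a ball of radius $3\varepsilon$. By connectedness, $\Omega\subset Z$, and likewise $\Omega'\subset Z$. Thus $\rho a=1_Z\rho a$ is basic. ∎

**Proof of Theorem 2(i).** Suppose the models are indistinguishable. Lemmas 2 and 3 give $d=d'$ and $w=w'$ after normalization. Choose a linked pair. Lemmas 5 and 8 give $\int\rho=\int\rho'$, $M_{j,\alpha}\in\mathcal A$ and $\sigma M_{j,\alpha}=M'_{j,\alpha}$. So $\sigma$ restricts to the required isomorphism.

Conversely, let $\sigma:\mathcal A_\Gamma\to\mathcal A_{\Gamma'}$ be as in the statement. By Lemma 8(c), the densities of the measures $f_\alpha P$ are basic, and $\sigma$ sends them to their counterparts. A c-GCN is built from these densities by pointwise operations and convolutions with $w$. By Lemma 8(a) and (b), $\Phi_\Gamma$ is basic, $\sigma\Phi_\Gamma=\Phi_{\Gamma'}$, and $\bar\Phi_\Gamma=\bar\Phi_{\Gamma'}$. ∎

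**Proof of Theorem 2(ii).** Let $\mathcal H$ be the closure of $\mathcal A_\Gamma$ in $L^2(P)$, that is, the space of functions that are basic for $\mathcal A_\Gamma$. By the previous paragraph, $\mathcal S\subset\mathcal H$ and $\mathcal H$ is stable under $T$. So $\mathcal N=\mathcal H\ominus\mathcal S$ is stable under $T$.

Take $\Gamma'=\Gamma$. For every linked pair, the map (7) fixes the $M_{j,\alpha}$, hence all of $\mathcal A_\Gamma$. For $p\in\mathcal A_\Gamma$, we thus have $E(1_Op)=p\,E1_O$ on each component $O'$. Both sides vanish if the pair is not linked. Summing over $O$ gives $1_Vp\in\mathcal S$. By density, $1_V\mathcal H\subset\mathcal S$, so every $u\in\mathcal N$ vanishes on $V$.

Now let $\zeta$ be the distance to the union of the supports of the $\rho u$, $u\in\mathcal N$. For such $u$, the function $w*(\rho u)=Tu$ vanishes on $\Omega\cap\{\zeta>0\}$. Lemma 7 gives (8) again. Hence $\zeta>\varepsilon$ on $\Omega$, and $\mathcal N=\{0\}$. ∎

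## D Rigidity: proofs of Theorem 1 and Proposition 1

Let $\sigma:\mathcal A\to\mathcal A'$ be a Laplacian isomorphism, with origins chosen as in Lemma 8. The *rank* at $x$ is the dimension of $\{\nabla q(x):q\in\mathcal A\}$, and $k$ denotes its maximum. Gram determinants of gradients belong to $\mathcal A$ and are respected by $\sigma$, so $\mathcal A'$ has the same maximal rank.

**Lemma 6.** *Assume $d\le5$ or $k=d$. Let $x\ne0$ have rank $k$, and let $x'$ satisfy $\sigma q(x')=q(x)$ for all $q\in\mathcal A$. Then some orthogonal map $Q$ satisfies $Qx=x'$ and $(\sigma q)\circ Q=q$ for all $q\in\mathcal A$.*

*Proof.* Since $\sigma$ is graded, we may assume $|x|=1$. Choose $\pi_1=|\cdot|^2/2$ and $\pi_2,\dots,\pi_k\in\mathcal A$ whose gradients $\xi_i$ are orthonormal at $x$. Let $\Sigma$ be the component of $x$ in the common level set of $\mathcal A$. Define $\pi'=\sigma\pi$, $\xi'_i$ and $\Sigma'$ correspondingly.

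The $\xi_i$ are orthonormal on the whole level set. Near each of its points, maximality of $k$ gives $q=\hat q\circ\pi$ for every $q\in\mathcal A$, with $\hat q$ analytic. So $\Sigma$ is a compact manifold of dimension $\ell=d-k$, with normal frame $(\xi_i)$ and $\xi_1(y)=y$. With $G=(\nabla\pi_i\cdot\nabla\pi_j)_{ij}$, we have
$$(\partial_i\hat q)\circ\pi=\sum_j(G^{-1})_{ij}\,\nabla\pi_j\cdot\nabla q.$$
By iteration, the Taylor coefficients of $\hat q$ are rational expressions in elements of $\mathcal A$, and $\sigma$ respects these expressions. The germ $\hat q$ is therefore the same at all points of $\Sigma$ and $\Sigma'$. In particular, near these points, $\pi$ and $\pi'$ are Riemannian submersions onto one germ of manifold, with inverse metric $\hat G$.

For a vector $e$ tangent to $\Sigma$, write
$$\partial_e\xi_i=H_ie+\sum_j\omega_{ij}(e)\xi_j,$$
where $H_i$ is a symmetric operator on the tangent space. We claim that the following functions of small $s,t\in\mathbb R^k$ are the same at all points $y$ of $\Sigma$ and $\Sigma'$:
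$$\text{(a)}\ \ q\Big(y+\sum_i s_i\xi_i(y)\Big),\qquad\text{(b)}\ \ \Big|\sum_{i,j} s_it_j\omega_{ij}\Big|^2,\qquad\text{(c)}\ \ \theta=\det\Big(I+\sum_i s_iH_i\Big).$$

For (a), normal lines project to geodesics. For (b), symmetry of Hessians gives $\omega_{ij}(e)=\langle\partial_{\xi_j}\xi_i,e\rangle$, and O'Neill's formula expresses (b) through the curvature of the base. For (c), note that $\theta$ is the Jacobian of the coordinates $(y,s)$. The function $u=|s|^2/2$ is the pull-back of half a squared distance on the base. By the chain rule, $\Delta u$ is a fixed function of $\pi$, hence of $s$. Since $\Delta u=k+s\cdot\partial_s\log\theta$ and $\theta=1$ at $s=0$, this determines $\theta$.

By (a), it suffices to find $Q$ that sends $x$ to $x'$, a neighbourhood of $x$ in $\Sigma$ into $\Sigma'$, and each $\xi_i$ to $\xi'_i$. The polynomials $(\sigma q)\circ Q$ and $q$ then agree on an open set. There are four cases.

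*Case $\ell=0$ or $k=1$.* Here $\Sigma$ is a point or the unit sphere. Any $Q$ matching the normal frames at $x$ and $x'$ works.

*Case $\ell=1$.* Let $e$ be the unit tangent. In arc length,
$$\dot\xi_i=H_ie+\sum_j\omega_{ij}(e)\xi_j,\qquad\dot e=-\sum_iH_i\xi_i.\tag{9}$$
By (c), the scalars $H_i$ are the same constants on both curves. By (b), the matrix $(\omega_{ij}(e))$ is determined up to a global sign. It is thus constant along each curve, and is the same on both for a suitable orientation of $\Sigma'$. The frames solve the same linear equation, so the map $Q$ that matches their initial values works.

*Case $k=2$, $\ell\in\{2,3\}$.* By (c), $\Sigma$ and $\Sigma'$ are compact hypersurfaces of $S^3$ or $S^4$ with the same constant principal curvatures, for the normals $\xi_2$ and $\xi_2'$. Cartan's classification provides $Q$.

*Case $k=3$, $\ell=2$.* We have $H_1=I$ and $\omega_{1j}=0$. The form $\omega=\omega_{23}$ has constant length by (b). In an orthonormal tangent frame,
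$$d\omega(e_1,e_2)=\pm\langle[H_2,H_3]e_1,e_2\rangle.$$
The square of the right-hand side depends only on the Gram matrix of the traceless parts of $H_2,H_3$, which is fixed by (c). The surface $\Sigma$ is closed, and orientable because its normal bundle is trivial. So $d\omega$ is a constant multiple of the area form, and Stokes' theorem gives $[H_2,H_3]=0$.

Thus $\theta=(1+b^1\cdot s)(1+b^2\cdot s)$ for two fixed vectors $b^1,b^2\in\mathbb R^3$ with first coordinate $1$. The Gauss curvature of $\Sigma$ is $b^1\cdot b^2$.

If $b^1=b^2$, the curvature is positive, so $\Sigma$ is a topological sphere. Then $\omega$ has a zero, and hence vanishes. Along every geodesic from $x$, (9) holds with $H_i=b^1_i$ and $\omega=0$. Any $Q$ matching the normal frames works.

If $b^1\ne b^2$, the common eigenvectors $e_1,e_2$ of the $H_i$ define line fields. By Gauss–Bonnet, $b^1\cdot b^2=0$. Put $n_a=\sum_ib_i^a\xi_i$ and $\kappa=\langle\partial_{e_2}e_2,e_1\rangle$. The Codazzi equation reads
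$$\omega(e_1)\,(b_2^2\xi_3-b_3^2\xi_2)=\nabla^\perp_{e_1}n_2=\kappa\,(n_2-n_1).$$
Its scalar product with $n_2$ gives $\kappa=0$. Since $b^1\cdot b^2=0$ forces $(b_2^2,b_3^2)\ne0$, we get $\omega(e_1)=0$. Exchanging the indices, we find that $\omega=0$ and that $e_1,e_2$ are parallel on $\Sigma$. Along each geodesic from $x$, the frame $(e_1,e_2,\xi_1,\xi_2,\xi_3)$ then solves a linear equation determined by $b^1,b^2$ and the initial direction. The map $Q$ that matches these frames at $x$ and $x'$ works. ∎

**Proof of Theorem 1.** We first check that Lemma 6 applies to $\mathcal A_\Gamma$ when the covariance $\mathsf C$ has distinct eigenvalues. Centre $P$. The quadratic part of $M_{2,0}$ is $4x^\top\mathsf Cx+2\operatorname{tr}(\mathsf C)|x|^2$. So $x^\top\mathsf Cx\in\mathcal A_\Gamma$, and applying $\gamma_1$ gives every $x^\top\mathsf C^jx$. By the Vandermonde determinant, $k=d$.

(i) Let $\sigma$ be given by Theorem 2, and let $(q_i)$ be a basis of $\mathcal A_\Gamma$. By Lemma 8(a), the maps $(q_i)$ and $(\sigma q_i)$ push Lebesgue measure on $\bar B_R$ to the same measure. Its support is the image of either map. So every $x$ has a partner $x'$ as in Lemma 6. We obtain an isometry $\phi$ with $M'_{j,\alpha}\circ\phi=M_{j,\alpha}$ for all $j,\alpha$. By Lemma 8(c), $\phi_\sharp(f_\alpha P)=f'_\alpha P'$, and the models are similar.

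(ii) The elements of $\mathcal A_\Gamma$ are $\mathrm{Sym}(\Gamma)$-invariant. Conversely, let $p\in\mathcal A_\Gamma$ be $|x|^2$ times a non-zero Gram determinant of order $k$. Apply Lemma 6 with $\sigma$ the identity. Outside $\{p=0\}$, the common level sets of $\mathcal A_\Gamma$ are the orbits of $\mathrm{Sym}(\Gamma)$. If $u$ is continuous and invariant, $pu$ is therefore constant on all level sets. By Stone–Weierstrass it is basic, and so is $u$, because $p\ne0$ almost everywhere. Continuous invariant functions are dense among the invariant functions of $L^2(P)$, and Theorem 2(ii) concludes. ∎

**Proof of Proposition 1.** Write the singular values of $X$ as $r\cos\vartheta$ and $r\sin\vartheta$, with $0\le\vartheta\le\pi/4$. Let
$$F=r^4-8\det(XX^\top)=r^4\cos4\vartheta.$$
The polynomial $\det(XX^\top)$ has Laplacian $4r^2$ and squared gradient $4r^2\det(XX^\top)$. Hence
$$\Delta F=0,\qquad\nabla r^2\cdot\nabla F=8F,\qquad|\nabla F|^2=16r^6.$$
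These identities are unchanged when $F$ is replaced by $-F$. By the chain rule, $\mathbb R[r^2,F]$ is a Laplacian algebra, and $r^2\mapsto r^2$, $F\mapsto-F$ defines a Laplacian automorphism $\sigma$.

On basic functions, $\sigma$ replaces $\vartheta$ by $\pi/4-\vartheta$. It sends the operator norm $r\cos\vartheta$ to the nuclear norm divided by $\sqrt2$, so $\sigma1_\Omega=1_{\Omega'}$. Both domains contain the unit ball, so the models are admissible. They are indistinguishable by Lemma 8(c) and Theorem 2.

The points of $\bar\Omega$ farthest from its barycentre form $\{XX^\top=I\}\cong SO(3)$, which has finite fundamental group. For $\bar\Omega'$, they form $\{\sqrt2\,uv^\top:|u|=|v|=1\}$. This set is covered by $S^1\times S^2$ and has infinite fundamental group. So the models are not similar. For $d>6$, adjoin the extra coordinates to the algebra and let $\sigma$ fix them. The farthest sets become finite disjoint unions of the previous ones.

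On $\Omega\cap\Omega'$, every output is fixed by $\sigma$, hence orthogonal to $F$. A symmetry of this body preserves its gauge, hence $|F|$, so it sends $F$ to $\pm F$. The minus sign would map $\Omega$ onto $\Omega'$. Thus $F$ is invariant but cannot be approximated. ∎

## E Finite graphs: proof of Corollary 1

Constants depend only on $\mathcal K$ and the network. Let two models of $\mathcal K$ be at distance $t$, and put $\mu=\min(P,P')$. For uniformly bounded $u,u'$,
$$\Big\|\int W(\cdot,y)u(y)\,dP(y)-\int W'(\cdot,y)u'(y)\,dP'(y)\Big\|_\infty\lesssim t+\|u-u'\|_{L^1(\mu)}.$$
Degrees are bounded below, so induction on the layers shows that $\bar\Phi_\Gamma$ is continuous on $\mathcal K$. By Theorem 1 and Stone–Weierstrass, $\Psi$ is within $\eta/2$ of a polynomial in finitely many invariant outputs. We run these networks in parallel and approximate the polynomial within $\eta/2$ by a ReLU perceptron $g$, which is Lipschitz.

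It remains to bound the sampling error for a measurable kernel. For bounded $u$, put $v=u/\sqrt{d_{W,P}}$ and
$$\hat d_i=\frac1{n\alpha_n}\sum_ja_{ij},\qquad\hat t_i=\frac1{n\alpha_n}\sum_ja_{ij}v(x_j).$$
Given $x_i$, these are sums of independent terms. They estimate $d_i=d_{W,P}(x_i)$ and $t_i=\int W(x_i,\cdot)v\,dP$ with mean square error $O(1/(n\alpha_n))$.

Let $\tilde u_i=\hat d_i^{1/2}v(x_i)$. Then $(L\tilde u)_i=\hat t_i\hat d_i^{-1/2}$, with value zero at isolated nodes. Using $|\hat t_i|\le\|v\|_\infty\hat d_i$, we get
$$|\tilde u_i-u(x_i)|+|(L\tilde u)_i-\mathcal Lu(x_i)|\lesssim|\hat d_i-d_i|+|\hat t_i-t_i|.$$
Since $\|L\|\le1$, induction on the layers gives
$$\mathbb E\,\frac1n\sum_i|\Phi_A(1_n)_i-\Phi_\Gamma(x_i)|^2\lesssim\frac1{n\alpha_n}.$$
Pooling adds a mean square error $O(1/n)$. ∎

## F Technical lemmas

The first lemma is a form of the uniqueness theorems of [19, 20]. We include a proof.

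**Lemma 7 (Unique continuation).** *Let $w$ satisfy (A1). If $u\in L^2(\mathbb R^d)$ vanishes on $B(x,s)$ for some $s>\varepsilon$, and $w*u$ vanishes on $B(x,\eta)$, then $u$ vanishes on $B(x,\varepsilon+\eta)$.*

*Proof.* Take $x=0$. Mollification shrinks the radii by an arbitrarily small amount, so we may assume that all derivatives of $u$ are in $L^2$. The even function $\chi(t)=(\cos(t\Lambda)u)(0)$ vanishes on $[-\varepsilon,\varepsilon]$. By (1),
$$(\nu*\chi)(t)=\big(\cos(t\Lambda)(w*u)\big)(0)=0\qquad(|t|<\eta).$$
It follows that $\nu*(\chi1_{t>0})$ vanishes on $(-\infty,\eta)$. Since $\inf\operatorname{supp}\nu=-\varepsilon$, Titchmarsh's theorem gives $\chi(t)=0$ for $|t|<\varepsilon+\eta$.

By (1) again, $\int\psi u=0$ for every radial test function $\psi(y)=\psi_0(|y|^2)$ supported in $B_{\varepsilon+\eta}$. The same argument applies to every derivative of $u$. For a homogeneous harmonic polynomial $Y$ of degree $j$, we have $Y(\nabla)\psi=2^jY(y)\psi_0^{(j)}(|y|^2)$. Integrating by parts, every spherical harmonic component of $u$ vanishes on $B_{\varepsilon+\eta}$. ∎

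Given a Laplacian algebra $\mathcal A$, call a function *basic* if it is measurable for the σ-field generated by $\mathcal A$, up to null sets. Balls around a centre are basic. So the conditional expectation $E_{\mathcal A}$ for Lebesgue measure is well defined on $L^2_{\rm loc}$, and $\mathcal A$ is dense among the basic functions in $L^2$ of each such ball.

**Lemma 8 (Basic functions).** *Let $\sigma:\mathcal A\to\mathcal A'$ be a Laplacian isomorphism on $\mathbb R^d$. The origins can be chosen so that $\sigma|x|^2=|x|^2$. Then $\mathcal A$, $\mathcal A'$ and $\sigma$ are graded, and the following hold.*

*(a) The rule $\psi(q_1,q_2,\dots)\mapsto\psi(\sigma q_1,\sigma q_2,\dots)$ extends $\sigma$ to basic functions, and preserves integrals over every ball $B_R$.*

*(b) Both $E_{\mathcal A}$ and $\sigma$ commute with convolution by bounded, compactly supported radial functions.*

*(c) A compactly supported $u\in L^2$ is determined by the polynomials $M_ju=|\cdot|^{2j}*u$. It is basic if and only if they all belong to $\mathcal A$. In that case, $\sigma M_ju=M_j\sigma u$.*

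*Proof.* By (2), $q'=\sigma|x-m|^2$ satisfies $\Delta q'=2d$, $|\nabla^2q'|^2=4d$ and $|\nabla q'|^2=4q'$. So $q'=|x-m'|^2$, and we take $m,m'$ as origins.

We have $[\Delta,|x|^2]=4x\cdot\nabla+2d$. Hence a space of polynomials stable under $\Delta$ and $|x|^2$ is graded, and so is a linear map commuting with both. The integral over $B_R$ of a homogeneous polynomial $p$ of degree $j$ is zero for odd $j$, and is a fixed multiple of $\Delta^{j/2}p$ for even $j$. Such a map therefore preserves these integrals if it fixes $1$.

(a) The families $(q_i)$ and $(\sigma q_i)$ consist of bounded functions on $B_R$ with the same mixed moments. They have the same joint law.

(b) Let $g=e^{-|x|^2/2}$. We first show that $\mathcal Ag$ is dense among the basic functions of $L^2(\mathbb R^d)$. Let $u$ be basic and orthogonal to $\mathcal Ag$, and let $p\in\mathcal A$. The image of the signed measure $upg\,dx$ under $|x|^2$ has an exponential moment, and all its moments vanish, so it is zero. Thus $\int_{B_R}upg=0$ for all $R$ and $p$, which gives $u=0$.

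The unitary Fourier transform of $pg$ is $(e^{\Delta/2}p)(-i\xi)\,g(\xi)$. By density, the Fourier transform preserves complex basic functions and commutes with $\sigma$. The same is true of multiplication by a bounded radial function, hence of radial convolutions. These are self-adjoint, so they also commute with $E_{\mathcal A}$. Truncation to balls extends the result to $L^2_{\rm loc}$.

(c) The $M_ju$ determine $g*u$, hence $u$.

Next, every basic polynomial $p$ belongs to $\mathcal A$. Indeed, $-\Delta+|x|^2$ preserves $\mathcal Ag$ and does not raise degrees, so $\mathcal Ag$ has an orthonormal basis of eigenfunctions of this operator. The function $pg$ lies in their closed span and is orthogonal to all but finitely many of them.

Finally, truncating the kernel $|\cdot|^{2j}$ and using (b), we see that $M_j$ commutes with $E_{\mathcal A}$ and $\sigma$ on compactly supported functions. If $u$ is basic, then $M_ju$ is a basic polynomial, so it belongs to $\mathcal A$. Conversely, if every $M_ju$ belongs to $\mathcal A$, then $M_j(u-E_{\mathcal A}u)=0$ for all $j$, and $u$ is basic. ∎

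## G Third-party results

**Titchmarsh's theorem [24].** If $u,v$ are non-zero locally integrable functions on $\mathbb R$ with supports bounded below, then $\inf\operatorname{supp}(u*v)=\inf\operatorname{supp}u+\inf\operatorname{supp}v$.

**Riemannian submersions [23].** Consider a Riemannian submersion defined on an open subset of Euclidean space. Lines that start orthogonally to a fibre remain orthogonal to the fibres and project to geodesics. For horizontal vector fields $X,Y$, the curvature tensor of the base satisfies $\mathrm{Riem}(X,Y,Y,X)=3\,|(\partial_XY)^{\mathrm{vertical}}|^2$.

**Cartan's classification [22, Chapter 3].** A compact connected hypersurface of $S^3$ or $S^4$ with constant principal curvatures is a round sphere, a product of two round spheres, or a tube around the Veronese surface. Suppose two such hypersurfaces, equipped with unit normals, have the same principal curvatures with multiplicities. Then an orthogonal map sends the first to the second, preserves the normals, and takes any prescribed point to any prescribed point.
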